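# A Sharp Threshold on Ensemble Size for Fairness with Noisy Protected Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for fair classification often return a stochastic classifier, that is, a distribution over several models. When the protected groups are observed, a few models suffice at any accuracy. We ask how many are needed when the groups are noisy and fairness is enforced through the soft group assignments of Wang et al. (2020). The answer is a sharp computational threshold, set by an explicit constant $\kappa$ of the noise model. An ensemble of $(1+o(1))\kappa^2/(4\epsilon^2)$ models that matches the best single model to within $\epsilon$ can be found with $O(\epsilon^{-2})$ calls to a classification oracle. When there are many small noisy groups, saving any constant factor requires exponentially many calls, and is NP-hard even if the oracle runs in polynomial time. It follows that the guarantee of the "ideal" algorithm of Wang et al. has exponential cost. We also give a counterexample to the analysis of its best-response step, and a replacement for demographic parity.

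## 1 Introduction

Group-based fairness criteria refer to attributes that are often missing from the training data. A lender may observe only a noisy group $\hat G$, such as a zip code, together with a census table relating $\hat G$ to the true group $G$. Building on the audit of Kallus et al. (2022), Wang et al. (2020) proposed training a model that is fair under every *soft group assignment* consistent with that table. Their method allows far more noisy groups than true groups.

Their convergence guarantee is for an *ideal* algorithm that returns a distribution over models. They list this as a practical drawback, since every model in the support must be stored and served. With observed groups the drawback is mild. A problem with $J$ constraints can be solved efficiently with $J+1$ models, however small the tolerance (Agarwal et al., 2018; Cotter et al., 2019).

In this paper we ask: *how many models must an efficient algorithm return when the groups are noisy?* The benchmark is the best single feasible model, so an ensemble of size one always exists. Any lower bound must therefore come from the cost of finding a small ensemble.

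**Contributions:**

1. We give an efficient algorithm that returns $(1+o(1))\kappa^2/(4\epsilon^2)$ models at tolerance $\epsilon$. It covers demographic parity, equality of opportunity and equalized odds.
2. We show that this size is optimal, including the leading constant, for every noise model whose noisy groups are small enough.
3. We show that, for demographic parity with $\hat m$ noisy groups of comparable mass, the guarantee of the ideal algorithm costs $2^{\Theta(\hat m)}$ oracle calls. We also show that its published best-response subroutine can fail.

## 2 Related work

**Fairness with noisy protected groups:** Kallus et al. (2022) characterize the disparities that are compatible with proxy data, and Wang et al. (2020) turn this characterization into a training problem. Celis et al. (2021) prove information-theoretic limits under adversarially perturbed groups. Mandal et al. (2020) reduce fairness under reweightings of the training set to cost-sensitive classification, with ensembles whose size bound grows with the sample size. To our knowledge, no earlier work bounds the ensemble size from below in this setting.

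**Boosting for tail risk:** A soft-assignment constraint is a sum of conditional values at risk (CVaR). Zhai et al. (2021) minimize CVaR with $O(\epsilon^{-2})$ models using the boosting method of Warmuth et al. (2008). Our Algorithm 1 is a routine adaptation of these ideas. What is new is the exact constant and the matching hardness.

**Sparse convex combinations:** Sampling from a mixture is Maurey's method (Pisier, 1981). Its rate is tight up to constants in $\ell_p$ norms (Mirrokni et al., 2017; Reis and Rothvoss, 2022). Those lower bounds use targets that have no sparse approximation, whereas our instances have a solution of size one. Our oracle bound is closer in spirit to those for norm maximization (Brieden et al., 2001). We borrow two further ideas: decomposing a measure into pieces of small covariance (see Eldan, 2020), and encoding NP witnesses with a list-decodable code (Kumar and Sivakumar, 1999).

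## 3 Optimization problem setup

Let $Z=(X,Y,\hat G)$ have a finitely supported distribution $P$, the weighted training set. Here $Y\in\{0,1\}$ and $\hat G\in\{1,\dots,\hat m\}$. The true group $G\in\{1,\dots,m\}$ is unobserved. A *noise model* consists of
$$q_k=P(\hat G=k)>0,\qquad \pi_{jk}=P(G=j\mid \hat G=k).$$
Write $p_j=\sum_k q_k\pi_{jk}$ and $\omega=\max_k q_k$. Throughout, $p>0$ is a lower bound on every $p_j$.

The model class $\Theta$ is a set of $\{0,1\}$-valued functions of $(X,\hat G)$. A *stochastic classifier* is a distribution over $\Theta$, from which a model is drawn independently of the individual. Its *size* is the size of its support. Its mean prediction $u(z)\in[0,1]$ determines its error rate $f(u)=\mathbb E[Y+(1-2Y)u(Z)]$.

There are $J$ constraints. Each is a triple $c=(j,s,A)$ consisting of a true group, a sign, and a set of labels with $P(Y\in A)>0$. Given a slack $\alpha\in[0,1]$, its metric is
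$$h_c(u,z)=\mathbb 1(y\in A)\,\big[s\,(u(z)-\mathbb E[u\mid Y\in A])-\alpha\big].$$
Demographic parity uses $A=\{0,1\}$ with both signs. Equality of opportunity uses $A=\{1\}$ with $s=-1$, and equalized odds adds $A=\{0\}$ with $s=1$.

The soft assignments to group $j$ form the set
$$\mathcal W_j=\{w:\ 0\le w(z)\le 1,\ \ \mathbb E[w\mid \hat G=k]=\pi_{jk}\ \ \forall k\}.$$
These are exactly the functions $P(G=j\mid Z=z)$ that the noise model permits. Define
$$g_c(u,w)=\frac{\mathbb E[h_c(u,Z)\,w(Z)]}{p_j},\qquad V_c(u)=\max_{w\in\mathcal W_j}g_c(u,w).$$
Thus $V_c(u)$ is the largest possible value of $\mathbb E[h_c\mid G=j]$. For a single model, we may replace $w$ by its conditional mean given the prediction, the label and $\hat G$. This recovers the constraint of Wang et al., up to a factor $1/2$ in their label-conditioned metrics. The training problem is
$$\mathrm{OPT}=\min_{\theta\in\Theta} f(\theta)\quad\text{s.t.}\quad V_c(\theta)\le 0\ \ \forall c,\tag{1}$$
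which we assume is feasible. An **$\epsilon$-solution** is a stochastic classifier with $f(u)\le \mathrm{OPT}+\epsilon$ and $V_c(u)\le\epsilon$ for all $c$.

Algorithms know $P$ and the noise model. They access $\Theta$ through a *cost-sensitive oracle*, which takes an affine function of the prediction vector and returns a minimizer in $\Theta$. Running times of our algorithms treat real arithmetic, $\exp$, $\log$ and eigenvector computations as exact.

## 4 A threshold for the ensemble size

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $I=\varphi\circ\Phi^{-1}$ be the Gaussian isoperimetric function, with $I(0)=I(1)=0$. Define
$$\kappa_j=\frac1{p_j}\sum_k q_k\,I(\pi_{jk}),\qquad \kappa=\max_j\kappa_j .$$
The constant $\kappa$ vanishes exactly when $\hat G$ determines $G$.

**Theorem 1** (proof in Appendices B and C). *Fix $p,\zeta>0$. There is $\epsilon_0>0$ such that, for each $\epsilon\in(0,\epsilon_0]$, there are $c_0,\omega_0>0$ with the following properties.*

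*(a) For every instance of (1), an $\epsilon$-solution of size at most $(\kappa+\zeta)^2/(4\epsilon^2)$ can be found with $O_{p,\zeta}(\epsilon^{-2})$ oracle calls, in expected polynomial time.*

*(b) Take any noise model with $\kappa\ge2\zeta$ and $\omega\le\omega_0$, and impose demographic parity with slack $\epsilon^2$. Suppose a randomized algorithm finds an $\epsilon$-solution of size at most $(\kappa-\zeta)^2/(4\epsilon^2)$ with probability at least $1/2$ on every such instance. Then it makes at least $e^{c_0/\omega}$ oracle calls in the worst case.*

*(c) Let $\epsilon$ be rational. Take any family of rational noise models with $\kappa\ge 2\zeta$ in which a member with $\omega\le1/L$ can be constructed in time $\mathrm{poly}(L)$. On this family the task in (b) is NP-hard, even for explicit model classes whose oracle runs in polynomial time.*

For example, suppose there are two true groups of equal mass, and each zip code is split between them in proportions $\gamma$ and $1-\gamma$, in either order. Then $\kappa=2I(\gamma)$ and the threshold is $I(\gamma)^2/\epsilon^2$. This is about $0.031/\epsilon^2$ at $\gamma=0.1$ and $0.12/\epsilon^2$ at $\gamma=0.3$.

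## 5 Above the threshold: boosting and stratified sampling

### 5.1 Finding an ensemble

We let an adversary weight the objective, the constraints and the examples at once. Let $\mathcal Q$ be the convex set of distributions of the form
$$Q(0)=\lambda_0,\qquad Q(c,z)=\lambda_c\,P(z)\,w_c(z)/p_j ,$$
where $\lambda$ is a probability vector and $w_c\in\mathcal W_j$ for $c=(j,s,A)$. This set does not depend on the model.

**Algorithm 1.** Set $\eta=\epsilon/4$ and $T=\lceil 8\epsilon^{-2}\ln((J+1)/p)\rceil$. Let $Q_1$ have uniform $\lambda$, and $w_c=\pi_{jk}$ on noisy group $k$. For $t=1,\dots,T$, with $(\lambda,w)$ the parameters of $Q_t$:

1. Call the oracle to find a minimizer $\theta_t$ of $\mathcal L_t(\theta)=\lambda_0f(\theta)+\sum_c\lambda_cg_c(\theta,w_c)$.
2. Set $v_t=\max\{0,\mathcal L_t(\theta_t)/\lambda_0\}$. Define payoffs $\ell_t(0)=f(\theta_t)-v_t$ and $\ell_t(c,z)=h_c(\theta_t,z)$.
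3. Let $Q_{t+1}$ be the relative-entropy projection onto $\mathcal Q$ of the distribution proportional to $Q_te^{\eta\ell_t}$.

Return the uniform distribution over $\theta_1,\dots,\theta_T$.

**Lemma 1** (proof in Appendix B.1). *Algorithm 1 returns an $\epsilon$-solution.*

### 5.2 Shrinking the ensemble

Sampling $N$ models independently raises the expected violation by order $N^{-1/2}$. It also causes random fluctuations of the same order, which would spoil the constant. We remove these fluctuations by stratifying the ensemble before sampling. Let $C=2/p+\sqrt{6(J+1)/p}$.

**Theorem 2** (proof in Appendix B.2). *Let $\delta\in(0,1]$, and let $N\ge\delta^{-2}$ be a multiple of $2^{\lceil 1/(4\delta^2)\rceil}$. Given a stochastic classifier with mean $u$, one can sample $N$ models from its support so that, with probability at least $1/2$, their average $u'$ satisfies*
$$f(u')\le f(u)+\frac{C\sqrt\delta}{\sqrt N},\qquad V_c(u')\le V_c(u)+\frac{\kappa/2+C\sqrt\delta}{\sqrt N}\quad\forall c .$$

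Theorem 2 needs a large $N$. The next bound has a worse constant but holds at every tolerance, and gives $O(J)$ models when there is no noise.

**Proposition 1** (proof in Appendix B.4). *For every $\epsilon>0$, any stochastic classifier can be replaced by one supported on at most $(J+3)\max\{1,\lceil2\kappa^2/\epsilon^2\rceil\}$ of its own models. The error rate is unchanged and each $V_c$ increases by at most $\epsilon$.*

## 6 Below the threshold: hardness

### 6.1 Planted models and decoys

The construction has a small parameter $\beta$, an even integer $M$, and an integer $n$ that can be as large as order $1/\omega$. They are fixed in Appendix C.1. Let $N=\lfloor(\kappa-\zeta)^2/(4\epsilon^2)\rfloor$.

Spread the noisy groups evenly over *bins* $(i,b)$, where $1\le i\le(1+\beta)n$ and $b=\pm1$. The two bins with index $i$ form *block* $i$. Blocks $i\le n$ are *hard* and the others are *easy*.

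The feature $x$ is independent of $\hat G$ and uniform over the vectors in $\{\pm1\}^M$ with coordinate sum zero. The label is $(1+b)/2$ on easy blocks and an independent fair coin on hard blocks.

A model $\theta$ is *patterned* if $2\theta-1$ equals $b$ on every easy block, and equals one of $b,-b,x_1,\dots,x_M$ on each hard block. All patterned models have the same error rate, which we call $e_0$. We use two kinds of models.

- For $\sigma\in\{\pm1\}^n$, the *planted* model $\theta_\sigma$ uses $\sigma_ib$ on hard block $i$.
- The *decoys* are the two constant models and the patterned models that use $\pm b$ on at most $\beta n$ hard blocks.

A planted model is constant on each noisy group, so soft assignments cannot change its group rates. A nonconstant decoy varies within most blocks, and this variation can only be averaged away at the rate of the central limit theorem.

**Lemma 2** (proof in Appendix C.2). *Every planted model is feasible. No mixture of at most $N$ decoys has both $f(u)\le e_0+\epsilon$ and $\max_cV_c(u)\le\epsilon$.*

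The decoys nevertheless answer almost every oracle query as well as a planted model does.

**Lemma 3** (proof in Appendix C.3). *From any query one can compute, in polynomial time, a best decoy and a vector $v\in[-1,1]^n$ with the following property. If $\theta_\sigma$ has strictly smaller cost than every decoy, then $\sum_iv_i\sigma_i>\beta n$.*

Planting a random $\sigma$ gives Theorem 1(b). Planting encodings of the satisfying assignments of a formula gives Theorem 1(c).

### 6.2 Consequences for the ideal algorithm

Wang et al. aim for a distribution with $\mathbb E_\theta f(\theta)\le\mathrm{OPT}+\epsilon$ and $\mathbb E_\theta V_c(\theta)\le\epsilon$ for all $c$. Call this a *strong* $\epsilon$-solution. It lets the soft assignment depend on which model is drawn. Since $V_c$ is convex, a strong $\epsilon$-solution is an $\epsilon$-solution.

**Theorem 3** (proof in Appendix D.1). *For small enough $\epsilon$, the lower bounds of Theorem 1(b) and (c) apply to finding a strong $\epsilon$-solution of any size. Conversely, for demographic parity, one can be found with $(J+1)^{\hat m}\lceil8\epsilon^{-2}\ln(J+1)\rceil$ oracle calls.*

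When $\omega=O(1/\hat m)$ and $p,\zeta,\epsilon$ are fixed, the cost is therefore $2^{\Theta(\hat m)}$. Fairness on the true groups only needs an ordinary $\epsilon$-solution, which Algorithm 1 finds with a number of calls independent of $\hat m$.

Wang et al. compute their best response by a nested procedure with a different oracle (their Algorithm 3). The proof of its guarantee (their Theorem 5) moves a maximum over $w$ inside an average over iterations. That step is invalid, and the guarantee is false.

**Proposition 2** (proof in Appendix D.2). *There is an instance with four examples and three models on which their Algorithm 3, run with an exact oracle, misses the minimum of the Lagrangian by at least $1/8-o(1)$ as the number of iterations grows.*

This does not contradict the analysis of their outer loop, which assumes a valid best response. Appendix D.1 supplies one for demographic parity.

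## 7 Conclusion

With many small noisy groups, efficient training under soft group assignments needs about $\kappa^2/(4\epsilon^2)$ models in the worst case, even when one model would do.

The result has limits. The lower bounds use constructed model classes and concern mixtures of members of the class. They do not apply when there are only a few noisy groups, as in the experiments of Wang et al. The sharp constant is asymptotic in $\epsilon$, and all guarantees refer to the training distribution. It remains open whether structured classes, such as linear models, allow smaller ensembles.

## Broader impact

Limiting the number of deployed models can make a robust fairness requirement intractable to optimize. A failed search for a simple, accurate and fair model is therefore not evidence that none exists. Our positive results assume a correct noise model and rely on randomized decisions, which are not acceptable in every application.

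## References

- A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. *ICML*, 2018.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.
- L. E. Celis, A. Mehrotra, N. K. Vishnoi. Fair classification with adversarial perturbations. *NeurIPS*, 2021.
- A. Cotter, H. Jiang, K. Sridharan. Two-player games for efficient non-convex constrained optimization. *ALT*, 2019.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.
- L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 2010.
- V. Guruswami, M. Sudan. List decoding algorithms for certain concatenated codes. *STOC*, 2000.
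- N. Kallus, X. Mao, A. Zhou. Assessing algorithmic fairness with unobserved protected class using data combination. *Management Science*, 2022.
- R. Kumar, D. Sivakumar. Proofs, codes, and polynomial-time reducibilities. *CCC*, 1999.
- D. Mandal, S. Deng, S. Jana, J. M. Wing, D. Hsu. Ensuring fairness beyond the training data. *NeurIPS*, 2020.
- V. Mirrokni, R. Paes Leme, A. Vladu, S. C. Wong. Tight bounds for approximate Carathéodory and beyond. *ICML*, 2017.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- V. Reis, T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.
- R. T. Rockafellar, S. Uryasev. Conditional value-at-risk for general loss distributions. *J. Banking & Finance*, 2002.
- M. Sudan, L. Trevisan, S. Vadhan. Pseudorandom generators without the XOR lemma. *JCSS*, 2001.
- S. Wang, W. Guo, H. Narasimhan, A. Cotter, M. Gupta, M. I. Jordan. Robust optimization for fairness with noisy protected groups. *NeurIPS*, 2020. arXiv:2002.09343.
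- M. K. Warmuth, K. Glocer, S. V. N. Vishwanathan. Entropy regularized LPBoost. *ALT*, 2008.
- R. Zhai, C. Dan, A. S. Suggala, Z. Kolter, P. Ravikumar. Boosted CVaR classification. *NeurIPS*, 2021.

## A Tail functionals

For $\pi\in[0,1]$ and an integrable random variable $\xi$, let
$$\mathrm{Top}_\pi(\xi)=\inf_{t\in\mathbb R}\{\pi t+\mathbb E(\xi-t)_+\}.$$
This depends only on the law of $\xi$ and is $1$-Lipschitz in the Wasserstein distance $W_1$. Adding a constant $a$ to $\xi$ adds $\pi a$ to it. Let $\Gamma$ be standard normal. Taking $t=\nu\,\Phi^{-1}(1-\pi)$ gives $\mathrm{Top}_\pi(\nu\Gamma)=\nu I(\pi)$ for $\nu\ge0$.

On a finite space, linear programming duality gives $\mathrm{Top}_\pi(\xi)=\max\{\mathbb E[\xi w]:0\le w\le1,\ \mathbb Ew=\pi\}$ (Rockafellar and Uryasev, 2002). Hence $\mathrm{Top}_\pi$ is convex and positively homogeneous, and
$$\max_{w\in\mathcal W_j}\mathbb E[\xi w]=\sum_kq_k\,\mathrm{Top}_{\pi_{jk}}(\xi\mid\hat G=k).\tag{2}$$

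Goldstein (2010) proves that independent centered variables $\xi_i$ with total variance $\nu^2>0$ satisfy $W_1(\sum_i\xi_i/\nu,\Gamma)\le\nu^{-3}\sum_i\mathbb E|\xi_i|^3$. If $|\xi_i|\le1$, it follows that
$$W_1\Big(\sum_i\xi_i,\ \nu\Gamma\Big)\le1.\tag{3}$$

From now on, inner products and norms of functions are those of $L^2(P)$, and $\mathbb 1_A=\mathbb 1(Y\in A)$. For $c=(j,s,A)$, define the convex function
$$U_c(D)=\max_{w\in\mathcal W_j}\langle s\mathbb 1_AD,w\rangle/p_j.$$
Since $\mathbb E[\mathbb 1_Aw]\le P(Y\in A)$, we have
$$V_c(u+D)\le V_c(u)+U_c(D)+|\langle D,\mathbb 1_A\rangle|/p_j.\tag{4}$$

**Lemma 4.** *Let $D$ be a random function and $\nu,\rho\ge0$. Suppose $\mathbb E(\pm D(z)-t)_+\le\mathbb E(\nu\Gamma-t)_++\rho$ for all $z$ and $t$. Then $\mathbb E\,U_c(D)\le\nu\kappa+\rho/p$.*

*Proof.* The hypothesis also holds for $s\mathbb 1_AD$, by Jensen's inequality at the points where $\mathbb 1_A=0$. Apply (2), bound the $k$-th infimum by its value at a fixed $t_k$, and take expectations:
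$$p_j\,\mathbb E\,U_c(D)\le\sum_kq_k\big[\pi_{jk}t_k+\mathbb E(\nu\Gamma-t_k)_+\big]+\rho.$$
The infimum of the right side over the $t_k$ is $\nu p_j\kappa_j+\rho$. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 1

By the chain rule for relative entropy, the projection in Step 3 is explicit. Let $\tilde w_c=w_ce^{\eta\ell_t(c,\cdot)}$.

- On noisy group $k$, the new assignment is $w_c'=\min\{1,a_{ck}\tilde w_c\}$, where $a_{ck}$ is chosen to make its conditional mean $\pi_{jk}$.
- The new $\lambda$ is the normalization of the weights $\lambda_0e^{\eta\ell_t(0)}$ and $\lambda_c\exp(-\mathbb E[w_c'\ln(w_c'/\tilde w_c)]/p_j)$.

In particular $\lambda_0$ stays positive, and each round takes polynomial time.

Let $\theta^*$ solve (1). Then $\mathcal L_t(\theta_t)\le\mathcal L_t(\theta^*)\le\lambda_0\mathrm{OPT}$, so $0\le v_t\le\mathrm{OPT}$. Consequently $|\ell_t|\le2$, and
$$Q_t\cdot\ell_t=\mathcal L_t(\theta_t)-\lambda_0v_t\le0.$$
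For any $Q\in\mathcal Q$, the Pythagorean inequality for relative entropy and Hoeffding's lemma give
$$\mathrm{KL}(Q\|Q_{t+1})-\mathrm{KL}(Q\|Q_t)\le-\eta\,Q\cdot\ell_t+\ln(Q_t\cdot e^{\eta\ell_t})\le-\eta\,Q\cdot\ell_t+2\eta^2.$$
Summing over $t$,
$$\frac1T\sum_tQ\cdot\ell_t\le\frac{\mathrm{KL}(Q\|Q_1)}{\eta T}+2\eta.\tag{5}$$
The right side is at most $\epsilon$ whenever $\mathrm{KL}(Q\|Q_1)\le\ln((J+1)/p)$.

Let $u$ be the mean of the output. First take $Q$ with $\lambda_0=1$. Its divergence is $\ln(J+1)$, so (5) gives $f(u)\le\mathrm{OPT}+\epsilon$.

Next take $Q$ with $\lambda_c=1$ and any $w\in\mathcal W_j$. By $w\le1$ and Jensen's inequality,
$$\mathrm{KL}(Q\|Q_1)\le\ln(J+1)+\sum_{k:\pi_{jk}>0}\frac{q_k\pi_{jk}}{p_j}\ln\frac1{\pi_{jk}}\le\ln\frac{J+1}{p_j}.$$
Since $g_c$ is affine in its first argument, (5) gives $g_c(u,w)\le\epsilon$. ∎

### B.2 Proof of Theorem 2

**Stratification.** We maintain $2^L$ distributions, the strata, whose average is the given stochastic classifier. Initially $L=0$. Let $\Sigma$ be the average of their covariance operators on $L^2(P)$. Predictions are binary, so $\operatorname{tr}\Sigma\le1/4$.

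Suppose $\|\Sigma\|_{\rm op}>\delta$, and let $v$ be a top unit eigenvector. The variable $R=\langle v,\theta\rangle$ ranges over an interval of length at most $1$, because $\|\theta-\theta'\|\le1$.

Split each stratum $i$ into two halves of equal mass at a median of $R$, dividing an atom if necessary. The means of $R$ on the two halves are $\mathbb E_iR\pm d_i$, where
$$d_i=\mathbb E_i|R-\mathrm{med}|\ge\mathbb E_i(R-\mathrm{med})^2\ge\mathrm{Var}_iR.$$
By the law of total variance, $\operatorname{tr}\Sigma$ falls by at least the average of the $d_i^2$. This average is at least $\langle v,\Sigma v\rangle^2>\delta^2$. So after at most $1/(4\delta^2)$ rounds we reach $\|\Sigma\|_{\rm op}\le\delta$.

Now draw $N/2^L$ models from each stratum, all independently. Call them $\theta_1,\dots,\theta_N$, and put $\xi_i=\theta_i-\mathbb E\theta_i$. Then $u'=u+D$ with $D=\frac1N\sum_i\xi_i$.

**Means.** We have $\mathbb Ef(u')=f(u)$. Each $D(z)$ has variance at most $1/(4N)$, and $\mathbb E(\nu\Gamma-t)_+$ increases with $\nu$. By (3), Lemma 4 therefore applies with $\nu=1/(2\sqrt N)$ and $\rho=1/N\le\sqrt{\delta/N}$. Also $\mathbb E\langle D,\mathbb 1_A\rangle^2\le\delta/N$. Thus (4) gives
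$$\mathbb E\,V_c(u')\le V_c(u)+\frac{\kappa}{2\sqrt N}+\frac2p\sqrt{\frac\delta N}.$$

**Fluctuations.** The map $D\mapsto\mathbb 1_A(D-\mathbb E[D\mid Y\in A])$ is an orthogonal projection, and $\|w\|^2\le p_j$ for $w\in\mathcal W_j$. Hence each $V_c$ is convex and $p^{-1/2}$-Lipschitz. The same is true of $f$.

Let $F$ be one of these $J+1$ functions, and let $a$ be a subgradient of $F$ at $u'$. Let $u^{(i)}$ be obtained from $u'$ by replacing $\xi_i$ with an independent copy $\xi_i'$. Convexity gives
$$F(u')-F(u^{(i)})\le\langle a,\xi_i-\xi_i'\rangle/N.$$
Put $S=\sum_i\xi_i\otimes\xi_i$, so that $\mathbb ES=N\Sigma$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), followed by averaging over the $\xi_i'$, gives
$$\mathrm{Var}\,F(u')\le\sum_i\mathbb E\big(F(u')-F(u^{(i)})\big)_+^2\le\frac{\mathbb E\langle a,(S+N\Sigma)a\rangle}{N^2}.$$
By independence, $\mathbb E\|S-N\Sigma\|_{\rm HS}^2\le\sum_i\mathbb E\|\xi_i\|^4\le N$. Therefore
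$$\mathrm{Var}\,F(u')\le\frac{2N\delta+\sqrt N}{pN^2}\le\frac{3\delta}{pN}.$$
By Chebyshev's inequality and a union bound, with probability at least $1/2$ none of the $J+1$ functions exceeds its mean by more than $\sqrt{6(J+1)\delta/(pN)}$. ∎

### B.3 Proof of Theorem 1(a)

We have $J\le6m\le6/p$ and $\kappa\le1/p$. Choose $\delta$, depending only on $p$ and $\zeta$, so that $C\sqrt\delta\le\zeta/8$.

Let $N$ be the least integer allowed by Theorem 2 that is at least $(\kappa+\zeta/2)^2/(4\epsilon^2)$. It exceeds this quantity by at most a constant depending on $\delta$. Hence $N\le(\kappa+\zeta)^2/(4\epsilon^2)$ for small $\epsilon$.

A successful sample increases $f$ and each $V_c$ by at most
$$\frac{\kappa+\zeta/4}{\kappa+\zeta/2}\,\epsilon=(1-\rho)\epsilon,\qquad\rho=\frac{\zeta}{4\kappa+2\zeta}.$$
Run Algorithm 1 with tolerance $\rho\epsilon$, then sample until the increases meet this bound. The bound can be checked by sorting, using (2), and the expected number of attempts is at most two. ∎

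### B.4 Proof of Proposition 1

Draw $N=\max\{1,\lceil2\kappa^2/\epsilon^2\rceil\}$ models independently, and write their average as $u+D$.

A centered variable in $[-1,1]$ is dominated in the convex order by a uniform sign. A uniform sign is in turn dominated by $\sqrt2\,\Gamma$, as follows from conditioning on the sign of $\Gamma$ and using $\mathbb E|\sqrt2\,\Gamma|>1$. The convex order is preserved by independent sums. So Lemma 4 with $\nu=\sqrt{2/N}$ and $\rho=0$ gives $\mathbb E\,U_c(D)\le\epsilon$.

By Carathéodory's theorem, the mean of the random vector
$$\big(\langle D,Y\rangle,\ \langle D,1-Y\rangle,\ (U_c(D))_c\big)\in\mathbb R^{J+2}$$
is a convex combination of $J+3$ of its values. Mix the corresponding samples with those weights, and write the mean of the mixture as $u+\bar D$.

Then $\bar D$ is orthogonal to $Y$ and $1-Y$, so the error rate is unchanged. Convexity gives $U_c(\bar D)\le\epsilon$, and (4) completes the proof. ∎

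## C Proofs for Section 6.1

### C.1 Parameters and bins

Recall that $2\zeta\le\kappa\le1/p$ and $m\le1/p$. Let $\beta$ be the largest reciprocal of an integer with $\beta\le\zeta p/12$. Then $\beta\le1/24$ and $3\beta\kappa\le\zeta/4$. Since $\kappa-\zeta\ge\zeta$, we can choose $\epsilon_0(p,\zeta)$ so that
$$\epsilon\le\beta^2/4,\qquad 2/(p\sqrt N)\le\zeta/4.$$

Choose an even $M\ge N$ so large that $(x_1,\dots,x_N)$ is within total variation distance $1/(2N)$ of independent signs. Let $\bar x=(x_1+\dots+x_N)/N$. By (3), $W_1(\bar x,\Gamma/\sqrt N)\le2/N$. Hence
$$\mathrm{Top}_\pi(\bar x)\ge I(\pi)/\sqrt N-2/N.\tag{6}$$

Let $n$ be any positive multiple of $1/\beta$ with $n\le p^3\epsilon^4/(36\omega)$. There are $K=2(1+\beta)n\le3n$ bins.

We balance $2m+1\le3m$ statistics $\chi_k\in[0,1]$ of the noisy groups: the constant $1$, and $\pi_{jk}$ and $\mathrm{Top}_{\pi_{jk}}(\bar x)$ for each $j$. For a statistic $\chi$ and a bin $B$, define the deviation as $\sum_kq_k\chi_k(\mathbb 1(k\in B)-1/K)$, summed over the groups placed so far.

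Placing the next group $k$ in a uniformly random bin changes each deviation by a centered amount. The sum of all squared deviations therefore grows by at most $3mq_k^2$ in expectation. If we always choose the best bin, the final sum is at most $3m\omega$.

Let $\psi$ be any function from bins to $[-1,1]$, with unweighted average $\bar\psi$. For each statistic, the Cauchy–Schwarz inequality gives
$$\Big|\sum_kq_k\chi_k\,\psi(\mathrm{bin}(k))-\bar\psi\sum_kq_k\chi_k\Big|\le\Delta:=\sqrt{3m\omega K}\le\frac{p\epsilon^2}2.\tag{7}$$
In particular, at most $\Delta K\le n/2$ bins are empty, so at least $n/2$ hard blocks are nonempty.

### C.2 Proof of Lemma 2

Consider any mixture of patterned and constant models. On bin $(i,b)$ its mean has the form
$$u=u_0(i,b)+\tfrac12\sum_la_{il}x_l,$$
where $u_0\in[0,1]$ and $a_{il}\ge0$ is the weight of the models that use $x_l$ on block $i$.

Let $i(k)$ be the block containing noisy group $k$. Since $x$ and $-x$ have the same law, (2) gives, for $c=(j,s,\{0,1\})$,
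$$V_c(u)=s\Big(\frac{\mathbb E[u_0\,\pi_{j\hat G}]}{p_j}-\mathbb Eu_0\Big)+\frac1{2p_j}\sum_kq_k\,\mathrm{Top}_{\pi_{jk}}\Big(\sum_la_{i(k)l}\,x_l\Big)-\epsilon^2.\tag{8}$$
By (7), the first term is at most $2\Delta/p\le\epsilon^2$ in absolute value. For a planted model the second term vanishes, so the model is feasible.

Now take a mixture of at most $N$ decoys with $f(u)\le e_0+\epsilon$. By (7), a constant model has error at least
$$e_0+\frac{\beta}{2(1+\beta)}-\Delta\ge e_0+\frac\beta4.$$
The constant models therefore have total weight at most $4\epsilon/\beta\le\beta$.

Every other decoy uses some $x_l$ on at least $(1-\beta)n$ blocks. So the average of $\|a_i\|_1$ over all blocks is at least $(1-\beta)^2/(1+\beta)\ge1-3\beta$.

Each vector $a_i$ has at most $N$ nonzero entries. The function $a\mapsto\mathrm{Top}_\pi(\sum_la_lx_l)$ is convex, positively homogeneous and invariant under permutations. Averaging over the permutations of an $N$-element set that contains the support gives
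$$\mathrm{Top}_\pi\Big(\sum_la_{il}x_l\Big)\ge\|a_i\|_1\,\mathrm{Top}_\pi(\bar x).$$

Choose $j$ with $\kappa_j=\kappa$. Insert the last bound into (8), apply (7) with $\psi=\|a_i\|_1$, and then apply (6):
$$V_c(u)\ge(1-3\beta)\,\frac{\kappa-2/(p\sqrt N)}{2\sqrt N}-\frac\Delta{2p}-2\epsilon^2\ \ge\ \frac{\kappa-\zeta/2}{2\sqrt N}-3\epsilon^2.$$
By the definition of $N$,
$$\frac{\kappa-\zeta/2}{2\sqrt N}\ge\frac{\kappa-\zeta/2}{\kappa-\zeta}\,\epsilon\ge\Big(1+\frac{\zeta p}2\Big)\epsilon\ge(1+6\beta)\epsilon.$$
Since $3\epsilon<6\beta$, we conclude that $V_c(u)>\epsilon$. ∎

### C.3 Proof of Lemma 3

The cost of a patterned model equals a constant minus $\sum_{i\le n}r_i(\text{pattern on block }i)$, where each reward $r_i$ is a linear functional. Put $d_i=r_i(b)$. Since $\sum_lx_l=0$, we have $\max_lr_i(x_l)\ge0$.

To find a best decoy, use the best $x_l$ on every hard block. Then switch to $\pm b$ on up to $\beta n$ blocks where this helps most, and compare the result with the two constant models.

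Let $t$ be the $\beta n$-th largest of the numbers $|d_i|$. Some decoy has reward at least the sum of the $\beta n$ largest $|d_i|$, which equals
$$\beta nt+\sum_i(|d_i|-t)_+.$$
If $t=0$, this is $\sum_i|d_i|$. No planted model does better, and we take $v=0$.

If $t>0$, let $v_i$ be $d_i/t$ clipped to $[-1,1]$. The reward of $\theta_\sigma$ is
$$\sum_id_i\sigma_i\le t\sum_iv_i\sigma_i+\sum_i(|d_i|-t)_+.$$
It can exceed the decoy's reward only if $\sum_iv_i\sigma_i>\beta n$. ∎

### C.4 Proof of Theorem 1(b)

Let $\Theta$ consist of the decoys and one planted model $\theta_\sigma$, with $\sigma$ uniform. The oracle returns the decoy from Lemma 3 unless $\theta_\sigma$ is strictly better. By Lemma 2, $\mathrm{OPT}\le e_0$, and every $\epsilon$-solution of size at most $N$ contains $\theta_\sigma$.

Suppose the algorithm makes at most $R$ calls. Fix its coins and simulate it, for at most $R$ calls, with an oracle that always returns the decoy. This run does not depend on $\sigma$.

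By Lemma 3 and Hoeffding's inequality, the true run differs from the simulated run with probability at most $Re^{-\beta^2n/2}$. Each model output in the simulated run equals $\theta_\sigma$ with probability at most $2^{-n/2}$, because at least $n/2$ hard blocks are nonempty. Therefore
$$\tfrac12\le Re^{-\beta^2n/2}+N2^{-n/2}.$$

Take the largest permitted $n$. If $\omega$ is small enough in terms of $p$, $\zeta$ and $\epsilon$, then $n\ge p^3\epsilon^4/(72\omega)$ and $N2^{-n/2}\le1/4$. Hence $R\ge\frac14e^{\beta^2n/2}\ge e^{c_0/\omega}$ for suitable $c_0$ and $\omega_0$. ∎

### C.5 Proof of Theorem 1(c)

We use the following result (Guruswami and Sudan, 2000; Sudan et al., 2001). For fixed $\beta>0$ there are codes $\mathrm{Enc}:\{0,1\}^\ell\to\{\pm1\}^n$ with $n=\mathrm{poly}(\ell)$ and polynomial-time encoding. Moreover, given $y\in\{\pm1\}^n$, one can list in polynomial time all messages whose codeword $\sigma$ satisfies $\sum_iy_i\sigma_i\ge\beta n$. By repeating each codeword $1/\beta$ times and decoding each copy, we may assume that $\beta n$ is an integer.

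The same listing is possible for a real vector $v\in[-1,1]^n$. Indeed, $v$ is the average of the sign vectors $(\operatorname{sign}(v_i-\tau))_i$ over $\tau$ uniform in $[-1,1]$. There are at most $n+1$ such vectors, and one of them has at least as large an inner product with $\sigma$ as $v$ does.

Given a Boolean formula on $\ell$ variables, construct a noise model in the family with $\omega\le p^3\epsilon^4/(36n)$, and build the instance of Section 6.1. The integer $N$ is bounded by a constant, so we may try each value instead of computing $\kappa$. The training set has $O(\hat m)$ points, since $M$ is also bounded by a constant.

Let $\Theta$ consist of the decoys and all $\theta_\sigma$ for which $\sigma$ encodes a satisfying assignment. The following procedure is an exact polynomial-time oracle for $\Theta$:

1. Compute the best decoy and the vector $v$ of Lemma 3.
2. List-decode $v$, and keep the messages that satisfy the formula.
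3. Return the cheapest among their planted models and the decoy.

If the formula is satisfiable, Lemma 2 shows that every $\epsilon$-solution of size at most $N$ contains a planted model $\theta_\sigma\in\Theta$. Its predictions reveal $\sigma_i$ on at least $n/2>\beta n$ blocks. Fill the other coordinates with zeros and list-decode. The list contains a satisfying assignment. A polynomial-time algorithm for the task would therefore solve SAT. ∎

*Remark.* Parts (b) and (c) also hold for equality of opportunity. Set $Y\equiv1$ and remove the two constant models. The constraints are then those in (8) with $s=-1$, and the proof of Lemma 2 shows that every mixture of at most $N$ decoys violates one by more than $\epsilon$.

## D Proofs for Section 6.2

### D.1 Proof of Theorem 3

**Lower bound.** Given a strong $\epsilon$-solution, minimize $\mathbb E_\theta f(\theta)$ over distributions on its support, subject to $\mathbb E_\theta V_c(\theta)\le\epsilon$ for all $c$. This linear program needs no oracle calls. A basic optimal solution has at most $J+1$ nonzero weights and is an $\epsilon$-solution. For small $\epsilon$ we have $J+1\le N$, so Theorem 1(b) and (c) apply.

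**Upper bound.** For a single model, let $r_k=\mathbb E[\theta\mid\hat G=k]$. For $c=(j,1,\{0,1\})$, equation (2) gives
$$V_c(\theta)=\sum_kq_k\Big(\frac{\min\{r_k,\pi_{jk}\}}{p_j}-r_k\Big)-\alpha.$$
For $s=-1$, replace $r_k$ by $1-r_k$. Thus, for $\lambda\ge0$,
$$\lambda_0f(\theta)+\sum_c\lambda_cV_c(\theta)=\lambda_0f(\theta)+\sum_k\psi_k(r_k),$$
where each $\psi_k$ is concave and piecewise linear with at most $J$ breakpoints. Each $\psi_k$ is therefore a minimum of at most $J+1$ affine functions.

Call the oracle once for every way of choosing one affine function per noisy group, and keep the best answer. This gives an exact best response with at most $(J+1)^{\hat m}$ calls.

Now run Algorithm 1 with this best response. Take $\mathcal Q$ to be the simplex on the objective and the $J$ constraints, and use payoffs $\ell_t(c)=V_c(\theta_t)$. Inequality (5) holds with divergence at most $\ln(J+1)$. It yields a strong $\epsilon$-solution after $\lceil8\epsilon^{-2}\ln(J+1)\rceil$ rounds. ∎

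### D.2 Proof of Proposition 2

Take one noisy group, two true groups of mass $1/2$, and four equally weighted examples with $Y=1$. As in Wang et al., a model predicts $1$ when its score is positive, and here $f$ is the hinge loss. The three models are:

| Model | Scores | Positive rate $r$ | Hinge loss |
|---|---|---|---|
| $\theta_0$ | $(0,0,0,0)$ | $0$ | $1$ |
| $\theta_1$ | $(1,0,0,0)$ | $1/4$ | $3/4$ |
| $\theta_2$ | $(1,1,1,-2)$ | $3/4$ | $3/4$ |

Use their demographic parity metric $\hat Y-\mathbb E\hat Y$, with multiplier $2$ for the first group and $0$ for the second. Let $w_{\hat y}\in[0,1]$ be the weight assigned to the first group when the prediction is $\hat y$, and put $d=w_1-w_0$. The constraint value and the residual of the total-probability condition are
$$g(\theta,w)=2r(1-r)d,\qquad e(\theta,w)=rw_1+(1-r)w_0-\tfrac12.$$

Their algorithm relaxes $e=0$ to $|e|\le\tau$, and enforces this with multipliers $\mu\ge0$ of $\ell_1$-norm at most $R'$. Write $\ell(\theta,\mu,w)$ for the resulting inner Lagrangian, which is affine in $w$. Each iteration minimizes $\ell$ over $(\theta,\mu)$ and takes a projected gradient ascent step in $w$. The output is uniform over the models visited.

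Take $\tau=1/24$. Their strict feasibility assumption holds at $w\equiv1/2$ with margin $\tau$. Their assumption $0\le g\le B'$ holds with $B'=2$ after adding $1$ to $g$, which changes neither the iterates nor the optimality gap. Their choice of radius is then $R'=B'/\tau\ge3/2$.

Minimizing over $\mu$ gives
$$\min_\mu\ell(\theta,\mu,w)=f(\theta)+2\big[g(\theta,w)-R'(|e(\theta,w)|-\tau)_+\big].$$
Since $e(\theta_2,w)-e(\theta_1,w)=d/2$, one of these two residuals has absolute value at least $|d|/4$. Hence, for every $w$,
$$\min_{\theta,\mu}\ell(\theta,\mu,w)\le\tfrac34+2\big[\tfrac38|d|-R'(|d|/4-\tau)_+\big]\le\tfrac34+3\tau.$$

At the fixed point $w\equiv1/2$ we have $\ell(\theta,\mu,w)\ge f(\theta)$ for all $\theta$ and $\mu$. Online gradient ascent has vanishing average regret against this point. So the output has mean loss at most $3/4+3\tau+o(1)$, and it puts weight at most $12\tau+o(1)=1/2+o(1)$ on $\theta_0$.

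The true Lagrangian $f+2\max_wg$ equals $1$ at $\theta_0$. The assignment $(w_0,w_1)=(1/3,1)$ is feasible for $\theta_1$, the assignment $(0,2/3)$ is feasible for $\theta_2$, and both give $g=1/4$. The Lagrangian is therefore at least $5/4$ at $\theta_1$ and $\theta_2$. Its expectation under the output exceeds its minimum by at least $1/8-o(1)$. ∎
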